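\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_{2}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title[Adaptive lower bounds for $k$-monotone hypotheses]{Exponential lower bounds for adaptive testing of $k$-monotonicity and tolerant testing of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper shows that membership queries do not allow an efficient assessment of how well a Boolean function on $\{0,1\}^{n}$ is fitted by monotone hypotheses, or by $k$-monotone ones, which change value at most $k$ times along each chain. Superpolynomial lower bounds for these tasks were known only for non-adaptive algorithms. We prove them for adaptive algorithms with two-sided error. Let $\epsilon$ be the precision and $T=\min\{n,1/\epsilon\}$. For an absolute constant $c>0$, testing $k$-monotonicity takes at least $T^{ck}$ queries when $24\leq k\leq T^{c}$, and tolerant testing takes at least $2^{T^{c}}$ queries for every fixed $k\geq1$ and large $T$. Hence, no tester of $k$-monotonicity makes $F(k)\,\mathrm{poly}(n,1/\epsilon)$ queries, and estimating the distance to monotonicity, or to unateness, within $1/n$ has query complexity $2^{n^{\Theta(1)}}$. The proofs place in the middle layers of the Boolean lattice a random graph whose connectivity depends on labels that a local exploration cannot read.
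\end{abstract}

\maketitle

\section{Introduction}

A learning problem with membership queries is given by an unknown function $f:\{0,1\}^{n}\to\{0,1\}$, which may be evaluated at points of our choice, and a set $\mathcal{M}$ of hypotheses, called a model. The error of the model is the least value of $\P(f(X)\neq g(X))$ over $g\in\mathcal{M}$, with $X$ uniform. Before paying for the learning of a hypothesis, one would like to know whether this error is small. Deciding whether it is zero or at least $\epsilon$ is called testing \cite{GGR}. Deciding whether it is at most $\alpha$ or at least $\alpha+\epsilon$ is called tolerant testing, and amounts to estimating it \cite{PRR}.

We study these tasks for the nested models $\mathcal{M}_{1}\subset\mathcal{M}_{2}\subset\cdots$ of $k$-monotone functions. The model $\mathcal{M}_{1}$ is formed by the monotone functions, $\mathcal{M}_{2}$ by the functions that rise and fall at most once along each chain, and $\mathcal{M}_{k}$ corresponds to circuits with about $\log_{2}k$ negations. Learning on $\mathcal{M}_{k}$ takes $2^{\tilde{O}(k\sqrt{n}/\epsilon)}$ examples, and an exponential cost persists under membership queries \cite{BT,BCOST}.

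For $k=1$, testing is far cheaper than learning: $O(n/\epsilon)$ queries suffice \cite{GGLRS}, and so do $\tilde{O}(\sqrt{n}/\epsilon^{2})$ \cite{KMS}, a dependence on $n$ that is nearly optimal even for adaptive algorithms \cite{BB,CWX,CCCPS}. Canonne, Grigorescu, Guo, Kumar and Wimmer \cite{CGGKW} raised the problem of whether efficient testers also exist for $k>1$, and proved a lower bound $\Omega(n/k^{2})^{k/4}$ for non-adaptive testers with one-sided error. For such testers, Grigorescu, Kumar and Wimmer \cite{GKW} obtained a bound exponential in $\sqrt{n}$ already for $k=2$. There are also lower bounds for testers which receive only random examples \cite{Black} or copies of a quantum state \cite{Naik}. For unrestricted testers, to our knowledge, nothing excluded a complexity $\mathrm{poly}(n,k,1/\epsilon)$.

The tolerant problem is in a similar state, even for $k=1$. The error of $\mathcal{M}_{1}$ can be estimated with $2^{\tilde{O}(\sqrt{n}/\epsilon)}$ examples \cite{LV}. Pallavoor, Raskhodnikova and Waingarten \cite{PRW} proved that non-adaptive algorithms need $2^{n^{\Omega(1)}}$ queries when the precision is polynomially small, and Chen, De, Li, Nadimpalli and Servedio \cite{CDLNS} proved a bound of this kind for constant precision. Whether an adaptive algorithm can estimate the distance to monotonicity with $\mathrm{poly}(n,1/\epsilon)$ queries was left open. The analogous question for juntas was answered in the negative by Chen and Patel \cite{CP}. The hard functions of \cite{PRW,CDLNS} rely on a hidden set of variables, and this is a weak defence against adaptivity, since a binary search locates the variables on which a function depends.

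In this paper, we rule out polynomial algorithms for both problems, with no restriction on adaptivity or on the type of error. With $T=\min\{n,1/\epsilon\}$, we show that
\begin{align*}
\text{testing }\mathcal{M}_{k}\text{ takes }T^{\Omega(k)}\text{ queries} & & \text{and} & & \text{tolerant testing of }\mathcal{M}_{k}\text{ takes }2^{T^{\Omega(1)}}.
\end{align*}
Both bounds hold for $k$ up to a small power of $T$, the first from $k=24$ and the second from $k=1$. They are superpolynomial in $n$ only when $\epsilon$ decreases with $n$, and we do not settle the case of constant precision, nor that of ordinary testing with a fixed $k$ (see Section \ref{SecFuture}).

What our functions hide is a label attached to each vertex of an exponentially large graph. Along an edge, a label may stay, fall, or, very rarely, rise by one. Only the least and the greatest labels are visible, and we compare two random graphs which differ only in whether the rise in the middle of the range is allowed. A hierarchy of vertex classes that look alike locally goes back to \cite{KMW}. The idea of linking consecutive classes by rare edges, and of adding edges that make a walk forget its class, is due to Behnezhad, Roghani and Rubinstein \cite{BRR}, who used it against local algorithms for matchings. Theirs is the closest earlier technique to ours.

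In \cite{BRR}, the graph is given by adjacency lists and its edges may be placed freely. In our setting, the comparable pairs are fixed by the Boolean lattice, are known to the algorithm, and form many short cycles, on which labels could be compared. We deal with this in three steps. We show that sparse graphs of large girth can be reproduced in the middle layers of the lattice with a polynomial loss of mass. We then show that, after a random thinning, an adaptive exploration of such a graph is equivalent to growing a random forest. Finally, we give a law for the labels which can be evaluated lazily, from the extreme labels inwards, so that the evaluation almost never reaches the middle.

Section \ref{SecModels} defines the models and relates their errors to separators in graphs. Section \ref{SecGraph} builds the two random graphs, and Section \ref{SecHidden} shows that they are hard to tell apart. The lower bounds are stated in Section \ref{SecBounds} and commented on in the Discussion. All proofs are collected in the Appendix.

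\section{Models of $k$-monotone hypotheses}
\label{SecModels}

In this section, we define the models and the algorithms which assess them. We then present a family of functions for which the error of $\mathcal{M}_{k}$ is given by a combinatorial quantity. We write $[n]=\{1,\dots,n\}$ and order $\{0,1\}^{n}$ coordinatewise, with $|x|$ the number of ones in $x$.

\subsection{Alternating chains and model error}

Let $y_{t}=1$ for even $t$ and $y_{t}=0$ for odd $t$.

\begin{definition}
A chain $x_{0}<x_{1}<\cdots<x_{k}$ is \emph{alternating} for $f$ if $f(x_{t})=y_{t}$ for all $t$. The model $\mathcal{M}_{k}$ of \emph{$k$-monotone} functions is formed by the functions with no alternating chain of $k+1$ points. Its error under $f$ is
\begin{equation*}
L_{k}(f)\coloneqq\min_{g\in\mathcal{M}_{k}}\P\big(f(X)\neq g(X)\big),
\end{equation*}
in which $X$ is uniform on $\{0,1\}^{n}$.
\end{definition}

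\begin{definition}
An \emph{$(\alpha,\alpha+\epsilon)$-tester} of $\mathcal{M}_{k}$ is a randomized algorithm which queries values of $f$, accepts with probability at least $2/3$ if $L_{k}(f)\leq\alpha$, and rejects with probability at least $2/3$ if $L_{k}(f)\geq\alpha+\epsilon$. When $\alpha=0$, we call it an \emph{$\epsilon$-tester}.
\end{definition}

Each query may depend on the previous answers. We count queries in the worst case, and do not limit computation.

\begin{remark}
\label{remPad}
Adding variables on which $f$ does not depend leaves $L_{k}(f)$ unchanged. Indeed, a $k$-monotone function remains so when such variables are added, and also when some variables are fixed. Hence, lower bounds pass to higher dimensions.
\end{remark}

\subsection{Building functions from designs}

Let $\Gamma=\F^{d}$, and let $S\subset\Gamma$ be a set which contains $0$ and spans $\Gamma$.

\begin{definition}
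A \emph{design} of length $k$ is a sequence $\mathcal{V}=(V_{0},\dots,V_{k})$ of subsets of $\Gamma$. A \emph{track} is a sequence $(v_{0},\dots,v_{k})$ with $v_{t}\in V_{t}$ and $v_{t}-v_{t-1}\in S$. We denote by $\tau(\mathcal{V})$ the least value of $\sum_{t}|X_{t}|$ over the sets $X_{t}\subset V_{t}$ such that $(V_{0}\setminus X_{0},\dots,V_{k}\setminus X_{k})$ has no track.
\end{definition}

By Menger's theorem, $\tau(\mathcal{V})$ is also the greatest number of tracks no two of which have the same element at the same position. In particular, $\tau(\mathcal{V})\leq|\Gamma|$.

Fix an even $B$ and split $n_{0}=B|S|$ variables into classes of size $B$, indexed by $S$. Let $c_{\sigma}(x)$ be the number of ones of $x$ in class $\sigma$, and let $\psi(x)=\sum_{\sigma\in S}c_{\sigma}(x)\sigma\in\Gamma$. The function of a design is
\begin{equation}
\label{defF}
f_{\mathcal{V}}(x)\coloneqq\begin{cases}
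0 & \text{if }|x|<n_{0}/2,\\
y_{t} & \text{if }|x|=n_{0}/2+t,\ 0\leq t\leq k,\text{ and }\psi(x)\in V_{t},\\
1-y_{t} & \text{if }|x|=n_{0}/2+t,\ 0\leq t\leq k,\text{ and }\psi(x)\notin V_{t},\\
1-y_{k} & \text{if }|x|>n_{0}/2+k.
\end{cases}
\end{equation}
A query to $f_{\mathcal{V}}$ is answered by at most one test of the form $v\in V_{t}$.

\begin{example}[Monotone hypotheses]
For $k=1$, the function $f_{\mathcal{V}}$ is the majority function changed on two consecutive layers. The tracks are the edges of a bipartite graph between $V_{0}$ and $V_{1}$, and $\tau(\mathcal{V})$ is the size of its least vertex cover. The relation between the distance to monotonicity and vertex covers is classical \cite{FLNRRS}.\hfill$\square$
\end{example}

The next proposition shows that $L_{k}(f_{\mathcal{V}})$ is nearly proportional to $\tau(\mathcal{V})$.

\begin{proposition}
\label{propLift}
Fix $0<\xi\leq1$, let $A$ be the least even integer not below $24k|S|/\xi$, and take $B=A^{3}$ and $\mu=2^{-n_{0}}\binom{n_{0}}{n_{0}/2}$. Then $n_{0}\leq A^{4}$, $\xi\mu\geq24A^{-5}$, and every design $\mathcal{V}$ of length $k$ satisfies
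\begin{equation*}
\Big|L_{k}(f_{\mathcal{V}})-\mu\frac{\tau(\mathcal{V})}{|\Gamma|}\Big|\leq\xi\mu.
\end{equation*}
Moreover, $f_{\mathcal{V}}\in\mathcal{M}_{k}$ if $\tau(\mathcal{V})=0$.
\end{proposition}

The number of variables is polynomial in $|S|$, while $\Gamma$ may be exponentially larger than $S$. This leaves room for a design of which an algorithm sees a negligible part.

\section{Random graphs with hidden labels}
\label{SecGraph}

The construction has three free parameters: integers $r\geq2$ and $\Lambda\geq3$, and a number $0<\theta\leq1/(20s^{2})$, in which $s=2r$ is the number of labels. From them, we define
\begin{equation}
\label{param}
\begin{gathered}
\eta=\frac{1}{8s},\qquad p=\frac{1}{4s},\qquad\delta=\frac{\theta}{120s^{4}},\qquad M=\Big\lceil\frac{10^{9}s^{4}}{\delta}\Big\rceil,\\
\mathfrak{g}=160\Lambda^{2},\qquad m=8\mathfrak{g}M^{2},\qquad N=2^{m}.
\end{gathered}
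\end{equation}
The graphs have $h$ layers of $N$ vertices. We consider the \emph{long case} $h=s$, for testing, and the \emph{short case} $h=2$, for tolerant testing.

\subsection{The host graph}

Let $e_{1},\dots,e_{m}$ be the standard basis of $\F^{m}$. For a vertex $v$ in layer $t$, denote by $d^{+}(v)$ its number of neighbors in layer $t+1$, if $t<h$, and by $d^{-}(v)$ that in layer $t-1$, if $t>1$.

\begin{proposition}
\label{propHost}
There is a graph $H$ on $[h]\times\F^{m}$, with edges of the form $\{(t,u),(t+1,u+e_{i})\}$, which has no cycle of length at most $\mathfrak{g}$ and satisfies
\begin{equation}
\label{degrees}
\sum_{v}|d^{+}(v)-M|+\sum_{v}|d^{-}(v)-M|\leq4hN\sqrt{M}.
\end{equation}
\end{proposition}

The proof is by the deletion method \cite{Erdos}. We fix one such $H$, which the algorithms are allowed to know.

\subsection{The law of the labels}

For $0\leq j\leq s$, define
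\begin{align}
\label{defU}
U_{1}(j)=\frac{j}{s} & & \text{and} & & U_{t+1}(j)=\frac{U_{t}(j)}{1-\eta+\eta U_{t}(j)},
\end{align}
and let $w_{t}(j)=U_{t}(j)-U_{t}(j-1)$. The map $u\mapsto u/(1-\eta+\eta u)$ fixes $0$ and $1$, and its derivative on $[0,1]$ lies between $1-\eta$ and $(1-\eta)^{-1}$. Hence, $w_{t}$ is a probability vector on $[s]$ and, for $t\leq s$,
\begin{equation}
\label{boundW}
\frac{7}{8s}\leq\frac{(1-\eta)^{t-1}}{s}\leq w_{t}(j)\leq\frac{1}{s(1-\eta)^{t-1}}\leq\frac{8}{7s}.
\end{equation}

We first couple $w_{t}$ and $w_{t+1}$ in such a way that labels never rise, by the matrix
\begin{equation*}
\bar{\pi}_{t}(i,j)=\begin{cases}
\eta\,w_{t}(i)w_{t+1}(j) & \text{if }j<i,\\
w_{t}(i)\big(1-\eta U_{t+1}(i-1)\big) & \text{if }j=i,\\
0 & \text{if }j>i.
\end{cases}
\end{equation*}
Its row sums are $w_{t}$. Its first $j$ columns have total mass $U_{t}(j)+\eta(1-U_{t}(j))U_{t+1}(j)$, which equals $U_{t+1}(j)$ by \eqref{defU}, so its column sums are $w_{t+1}$.

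To \emph{bridge} $j\in[s-1]$ is to add $\delta$ to the entries $(j,j+1)$ and $(j+1,j)$, and to subtract $\delta$ from the entries $(j,j)$ and $(j+1,j+1)$. This preserves the row and column sums. Let $\pi^{1}_{t}$ be obtained from $\bar{\pi}_{t}$ by bridging every $j\in[s-1]$, and let $\pi^{0}_{t}$ be obtained by bridging every $j\neq r$. For $b\in\{0,1\}$, denote
\begin{equation*}
\kappa^{b}_{t}(i,j)\coloneqq\frac{\pi^{b}_{t}(i,j)}{w_{t}(i)w_{t+1}(j)}.
\end{equation*}
Since $\eta\leq1/32$ and $\delta\leq1/(8s)$, it follows from \eqref{boundW} that
\begin{align}
\label{boundPi}
\pi^{b}_{t}(i,i)\geq\frac{1}{2s} & & \text{and} & & 0\leq p\,\kappa^{b}_{t}(i,j)\leq\frac{p}{w_{t+1}(j)}\leq\frac{1}{2}.
\end{align}

\begin{definition}
\label{defLaw}
Under $\P_{b}$, each vertex $v$ of $H$ in layer $t$ receives an independent label $\lambda(v)$ with law $w_{t}$, and each edge is \emph{live} independently with probability $1/2$. Given these choices, a live edge from $u$ in layer $t$ to $v$ in layer $t+1$ is \emph{open} with probability $p\,\kappa^{b}_{t}(\lambda(u),\lambda(v))$, independently of the others. An edge which is not live is not open. The \emph{mark} of $v$ is $\lambda(v)$ if $\lambda(v)\in\{1,s\}$, and the symbol $\ast$ otherwise.
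\end{definition}

\subsection{Separators}

Let $G$ be the graph formed by the following vertices of $H$ and the open edges between them.
\begin{itemize}
\item In the long case: the vertices of layer $1$ with label $1$, all vertices of layers $2,\dots,s-1$, and the vertices of layer $s$ with label $s$.
\item In the short case: the vertices of layer $1$ with label other than $s$, and the vertices of layer $2$ with label other than $1$.
\end{itemize}
Note that $G$ is determined by the marks and the open edges. A \emph{separator} is a set of vertices which meets every path of $G$ that goes through layers $1,\dots,h$ with one vertex in each. Let $\tau(G)$ be the least size of a separator and $e(G)$ the number of edges of $G$.

\begin{proposition}
\label{propGap}
\leavevmode
\begin{enumerate}
\item[(a)] In the long case, $\P_{0}(\tau(G)=0)=1$ and $\P_{1}\big(\tau(G)\geq N/(3s)\big)\geq0.9$.
\item[(b)] In the short case, there is a number $\tau_{0}\geq0$ such that
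\begin{align*}
\P_{0}\big(\tau(G)+e(G)\leq\tau_{0}\big)\geq0.9 & & \text{and} & & \P_{1}\Big(\tau(G)+e(G)\geq\tau_{0}+\frac{N}{3s}\Big)\geq0.9.
\end{align*}
\end{enumerate}
\end{proposition}

The gap $N/(3s)$ does not depend on $\delta$. Edges along which the label rises are a small fraction of the edges at a vertex but, since $M\delta$ is large, they can still carry a flow of this order. We now turn $G$ into a design.

\begin{proposition}
\label{propEncode}
Let $k\geq3(s-1)$ in the long case, and $k\geq1$ in the short case. There are $\Gamma$ and $S$, with $|\Gamma|\leq128mN$ and $|S|\leq7m$, and a design $\mathcal{V}(G)$ of length $k$ such that
\begin{equation*}
\tau(\mathcal{V}(G))=\begin{cases}
\tau(G) & \text{in the long case},\\
\tau(G)+e(G) & \text{in the short case}.
\end{cases}
\end{equation*}
Each test $v\in V_{t}$ is decided by the marks of at most two vertices, which depend only on $(H,t,v)$, and by whether they are joined by an open edge.
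\end{proposition}

\section{Indistinguishability of the two graphs}
\label{SecHidden}

An \emph{explorer} is an algorithm which knows $H$, adaptively names vertices, is told their marks and which edges between named vertices are open, and then accepts or rejects. By Proposition \ref{propEncode}, an algorithm with $q$ queries to $f_{\mathcal{V}(G)}$ yields an explorer which names at most $2q$ vertices. In this section, we first remove the geometry of $H$ from the problem, and then bound what can be learned about $b$.

\subsection{Reduction to a growing forest}

\begin{definition}
In the \emph{forest game} with parameter $b$, a player creates vertices one at a time. Each of them is either a root, in a layer chosen by the player, or a child of an existing vertex, in an adjacent layer chosen by the player. A new vertex in layer $t$ receives an independent label with law $w_{t}$, and the edge to its parent, if any, is open with the probability that Definition \ref{defLaw} assigns to a live edge. The player is told the mark and whether the edge is open.
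\end{definition}

The player can neither close a cycle nor join two existing vertices. An explorer might seem able to do both, since it knows $H$, but this is of little use to it.

\begin{proposition}
\label{propForest}
For every explorer which names at most $q\leq2^{\Lambda}$ vertices, there is a player which creates at most $20q\Lambda$ vertices and whose acceptance probability is within $0.01$ of that of the explorer, for both values of $b$.
\end{proposition}

The proof reveals in advance all short paths between explored vertices, so that any new connection is long and, with high probability, has an edge which is not live. Closures of this kind in locally sparse graphs are familiar from lower bounds for linear programming hierarchies \cite{ABLT,CMM}.

\subsection{Lazy evaluation of the labels}

The \emph{depth} of a label $i$ is $\min\{i,s+1-i\}\in[r]$. We write $\langle i\rangle_{a}=i$ if the depth of $i$ is at most $a$, and $\langle i\rangle_{a}=\ast$ otherwise. The mark of $v$ is $\langle\lambda(v)\rangle_{1}$, while $\pi^{0}_{t}$ and $\pi^{1}_{t}$ differ only on pairs of labels of depth $r$.

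We show in the Appendix that the label of a child may be generated one depth at a time, with an independent coin $C(v,a)$ for each depth $a<r$. The coin shows \textsf{stop}, \textsf{deep} or \textsf{copy}, with probabilities
\begin{align}
\label{coins}
\beta=\frac{1}{10s^{2}}, & & \gamma=6s^{2}\delta & & \text{and} & & 1-\beta-\gamma,
\end{align}
and tells how much must be known about the parent: nothing, its label up to depth $a+1$, or its label up to depth $a$. Algorithm \ref{algResolve} reads only the coins that it needs, and does not depend on $b$.

\begin{algorithm}[ht]
\caption{$\mathit{Resolve}(v,a)$, which returns $\langle\lambda(v)\rangle_{a}$.}
\label{algResolve}
\begin{algorithmic}[1]
\IF{$a=r$}
\STATE halt the game with \emph{failure}
\ENDIF
\IF{$v$ is a root, or $\mathit{Resolve}(v,a)$ was called before}
\RETURN the value already known
\ENDIF
\IF{$a>1$ and $\mathit{Resolve}(v,a-1)\neq\ast$}
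\RETURN the value of this call
\ENDIF
\STATE read the coin $C(v,a)$, and let $u$ be the parent of $v$
\STATE on \textsf{copy}, call $\mathit{Resolve}(u,a)$; on \textsf{deep}, call $\mathit{Resolve}(u,a+1)$
\RETURN a value drawn by rule \eqref{rule}, from the coin and the result of the call
\end{algorithmic}
\end{algorithm}

A request at depth $a$ climbs about $1/\beta$ ancestors before it stops, and each of them creates a deeper request with probability $\gamma$. Thus, the number of requests decays geometrically with the depth, whatever the strategy of the player.

\begin{proposition}
\label{propLazy}
If a player creates at most $q'$ vertices, then its acceptance probabilities for $b=0$ and $b=1$ differ by at most $q'\theta^{r-1}$.
\end{proposition}

The following is immediate from Propositions \ref{propForest} and \ref{propLazy}.

\begin{corollary}
\label{corExplorer}
If an explorer names at most $q\leq2^{\Lambda}$ vertices, then its acceptance probabilities under $\P_{0}$ and $\P_{1}$ differ by at most $0.02+20q\Lambda\theta^{r-1}$.
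\end{corollary}

\section{Lower bounds for adaptive algorithms}
\label{SecBounds}

The number of variables and the inverse precision of our functions are polynomial in $k,s,\Lambda$ and $1/\theta$, whereas Corollary \ref{corExplorer} withstands about $\theta^{-r}$ queries. The lower bounds follow from two choices of parameters. Recall that $T=\min\{n,1/\epsilon\}$.

\subsection{Testing}

In the long case, the number of labels is limited by $k$, so we take $\theta$ polynomially small.

\begin{theorem}
\label{thmTest}
There is an absolute constant $c>0$ such that, if $24\leq k\leq T^{c}$, then every $\epsilon$-tester of $\mathcal{M}_{k}$ on $\{0,1\}^{n}$ makes at least $T^{ck}$ queries.
\end{theorem}

Taking $\epsilon=1/n$, we see that no tester makes $F(k)\,\mathrm{poly}(n,1/\epsilon)$ queries, whatever the function $F$. For this precision, the bound is superpolynomial as soon as $k\to\infty$, and it is $2^{n^{\Omega(1)}}$ for $k=\lfloor n^{c}\rfloor$.

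\begin{remark}
An exponent linear in $k$ is the best that the functions \eqref{defF} can give. If $L_{k}(f_{\mathcal{V}})\geq\epsilon$, then at least a fraction $\epsilon$ of the points start an alternating chain, since changing these points to $0$ destroys all such chains. As the chains occupy consecutive layers, one is found by sampling $O(1/\epsilon)$ points and querying everything up to $k$ steps above them.
\end{remark}

\subsection{Tolerant testing}

In the short case, all labels coexist in two layers, so their number may be a power of $T$ even when $k=1$.

\begin{theorem}
\label{thmTolerant}
There is an absolute constant $c>0$ such that, if $k\geq1$ and $2k\leq T^{c}$, then, for some $\alpha=\alpha(n,k,\epsilon)$, every $(\alpha,\alpha+\epsilon)$-tester of $\mathcal{M}_{k}$ on $\{0,1\}^{n}$ makes at least $2^{T^{c}}$ queries. The same bound holds for every algorithm which estimates $L_{k}(f)$ within $\epsilon/3$ with probability at least $2/3$.
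\end{theorem}

The bound is superpolynomial in $n$ already when $1/\epsilon$ is a large power of $\log n$. As $2^{n}$ queries always suffice, estimating the distance to monotonicity within $n^{-a}$ has query complexity $2^{n^{\Theta(1)}}$ for every fixed $a>0$.

The result extends to the \emph{unate} functions, that is, those which are non-decreasing or non-increasing in each variable.

\begin{corollary}
\label{corUnate}
Theorem \ref{thmTolerant} with $k=1$ remains true if $\mathcal{M}_{1}$ is replaced by the model of unate functions.
\end{corollary}

\section{Discussion}

We close with the meaning of the bounds for the assessment of models, and with the questions that they leave open.

\subsection{Main results and contributions}

Monotonicity is a standard example of a model that is exponentially cheaper to test than to learn. Our results show that, at polynomially small precision, a polynomial cost survives neither of two natural relaxations. It is lost if the hypotheses may alternate an unbounded number of times, and it is lost if we ask for the value of the error instead of whether it vanishes. Earlier superpolynomial bounds left open that adaptivity could restore it, and Theorems \ref{thmTest} and \ref{thmTolerant} show that it cannot.

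In agnostic learning, $L_{k}(f)$ is the approximation error of $\mathcal{M}_{k}$, the benchmark against which a learned hypothesis is measured. Theorem \ref{thmTolerant} says that an accurate estimate of this single number needs exponentially many labels, even if the learner chooses the points and has unlimited computation.

\subsection{Perspectives for future research}
\label{SecFuture}

The information in our functions lies on a few layers of the lattice, which is why the precision must be small. For constant $\epsilon$, our bounds do not improve on the known ones, and the adaptive complexity of both problems remains open. So does the question of \cite{CGGKW} of whether $\mathrm{poly}(n^{k})$ queries suffice for testing. Theorem \ref{thmTest} shows that a complexity $(n/\epsilon)^{O(k)}$ would be optimal, but does not exclude it.

We made no attempt to optimize the constant $c$, and the correct exponent in Theorem \ref{thmTolerant} is unknown. Also, Propositions \ref{propLift} and \ref{propForest} make no use of the particular law of the labels, so they may serve to transfer other lower bounds for local algorithms on graphs to properties of Boolean functions.

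\appendix
\section{Proof of results}

\begin{proof}[Proof of Proposition \ref{propLift}]
Since $|S|\leq A/24$, we have $n_{0}+1\leq A^{4}$ and $\mu\geq1/(n_{0}+1)\geq A^{-4}$. As $\xi\geq24/A$, it follows that $\xi\mu\geq24A^{-5}$. From $A\geq24$ and $d\leq|S|$, we also get
\begin{align}
\label{errors}
2^{d-B}\leq A^{-5}\leq\frac{\xi\mu}{3}, & & 2|S|e^{-2A}\leq A^{-5}\leq\frac{\xi\mu}{3}, & & \frac{8k}{A}\leq\frac{\xi}{3}.
\end{align}

If $x_{0}<\cdots<x_{k}$ is alternating for $f_{\mathcal{V}}$, then $|x_{0}|\geq n_{0}/2$ and $|x_{k}|\leq n_{0}/2+k$ by \eqref{defF}, so $|x_{t}|=n_{0}/2+t$ for all $t$. Changing one variable adds an element of $S$ to $\psi$. Hence, the alternating chains are exactly the chains through these $k+1$ layers whose image under $\psi$ is a track. In particular, $f_{\mathcal{V}}\in\mathcal{M}_{k}$ if there is no track.

We claim that, for all $v\in\Gamma$ and all $j$,
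\begin{equation}
\label{equi}
\Big|\P\big(|X|=j,\psi(X)=v\big)-\frac{\P(|X|=j)}{|\Gamma|}\Big|\leq2^{-B}.
\end{equation}
Let $\chi$ be a non-trivial character of $\Gamma$, and let $l$ be the number of variables whose class $\sigma$ has $\chi(\sigma)=-1$. Since $S$ spans $\Gamma$ and contains $0$, both $l$ and $n_{0}-l$ are at least $B$. For complex $z$ of modulus one,
\begin{equation*}
\Big|\E\big[\chi(\psi(X))z^{|X|}\big]\Big|=\Big|\frac{1-z}{2}\Big|^{l}\Big|\frac{1+z}{2}\Big|^{n_{0}-l}\leq\Big|\frac{1-z^{2}}{4}\Big|^{B}\leq2^{-B}.
\end{equation*}
Thus, the coefficient of $z^{j}$ in this polynomial has modulus at most $2^{-B}$, and \eqref{equi} follows by Fourier inversion on $\Gamma$.

For the upper bound, take sets $X_{t}$ which attain $\tau=\tau(\mathcal{V})$. The function of the design $(V_{t}\setminus X_{t})_{t}$ is in $\mathcal{M}_{k}$ and, by \eqref{equi} and \eqref{errors}, it differs from $f_{\mathcal{V}}$ with probability at most $\tau(\mu/|\Gamma|+2^{-B})\leq\mu\tau/|\Gamma|+\xi\mu$.

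For the lower bound, fix $g\in\mathcal{M}_{k}$ and $\tau$ disjoint tracks. For a vector $\mathbf{c}=(c_{\sigma})_{\sigma\in S}$, let $Q(\mathbf{c})$ be the set of points with these class counts. Call $\mathbf{c}$ a \emph{start} if $\sum_{\sigma}c_{\sigma}=n_{0}/2$, $|c_{\sigma}-B/2|\leq A^{2}$ for all $\sigma$, and $\sum_{\sigma}c_{\sigma}\sigma$ is the first element of one of the fixed tracks. By \eqref{equi} and Hoeffding's inequality, the probability $\rho$ that the counts of $X$ form a start satisfies
\begin{equation}
\label{starts}
\mu\geq\rho\geq\mu\frac{\tau}{|\Gamma|}-2^{d-B}-2|S|e^{-2A}.
\end{equation}

Fix a start $\mathbf{c}=\mathbf{c}^{0}$, let $\sigma_{1},\dots,\sigma_{k}$ be the increments of its track, and obtain $\mathbf{c}^{t}$ from $\mathbf{c}^{t-1}$ by adding one to the entry $\sigma_{t}$. Since $k\leq A^{2}$,
\begin{equation*}
\frac{|Q(\mathbf{c}^{t})|}{|Q(\mathbf{c}^{t-1})|}=\frac{B-c^{t-1}_{\sigma_{t}}}{c^{t-1}_{\sigma_{t}}+1}\geq\frac{B/2-2A^{2}}{B/2+2A^{2}}\geq1-\frac{8}{A},
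\end{equation*}
so $|Q(\mathbf{c}^{t})|\geq(1-\xi/3)|Q(\mathbf{c})|$ for all $t$. Draw $x_{0}$ uniformly from $Q(\mathbf{c})$, and obtain $x_{t}$ from $x_{t-1}$ by changing a uniformly chosen zero of class $\sigma_{t}$ to one. By symmetry, $x_{t}$ is uniform on $Q(\mathbf{c}^{t})$. The chain is alternating for $f_{\mathcal{V}}$, so it meets the set $D=\{f_{\mathcal{V}}\neq g\}$. Therefore,
\begin{align*}
\sum_{t=0}^{k}\frac{|D\cap Q(\mathbf{c}^{t})|}{|Q(\mathbf{c}^{t})|}\geq1, & & \text{so that} & & \sum_{t=0}^{k}|D\cap Q(\mathbf{c}^{t})|\geq\Big(1-\frac{\xi}{3}\Big)|Q(\mathbf{c})|.
\end{align*}
The sets $Q(\mathbf{c}^{t})$ are disjoint for distinct pairs $(\mathbf{c},t)$. Indeed, $\mathbf{c}^{t}$ determines $t$ and the $t$-th element of the track, hence the track, hence $\mathbf{c}$. Summing over the starts, we get $\P(X\in D)\geq(1-\xi/3)\rho\geq\rho-\xi\mu/3$, and the result follows from \eqref{errors} and \eqref{starts}.
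\end{proof}

\begin{proof}[Proof of Proposition \ref{propHost}]
Keep each edge of the allowed form independently with probability $M/m$, and then delete every edge that lies on a cycle of length at most $\mathfrak{g}$. Before the deletion, each degree $d^{\pm}(v)$ is binomial with mean $M$, so its expected distance to $M$ is at most $\sqrt{M}$.

A cycle through $v$ has even length $l\geq4$. It is determined by the direction of each step between layers, and by a sequence of $l$ coordinates in which each coordinate occurs an even number of times. There are at most $(l-1)!!\,m^{l/2}\leq(lm)^{l/2}$ such sequences. Hence, the expected number of kept cycles through $v$ of length at most $\mathfrak{g}$ is at most
\begin{equation*}
\sum_{\substack{4\leq l\leq\mathfrak{g}\\ l\text{ even}}}2^{l}(lm)^{l/2}\Big(\frac{M}{m}\Big)^{l}\leq\sum_{j\geq2}\Big(\frac{4\mathfrak{g}M^{2}}{m}\Big)^{j}=\frac{1}{2}.
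\end{equation*}
Each of them causes the deletion of two edges at $v$. Thus, after the deletion, $\E|d^{\pm}(v)-M|\leq\sqrt{M}+1\leq2\sqrt{M}$, and some outcome satisfies \eqref{degrees}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propGap}]
By Chebyshev's inequality, except with probability $2500s^{5}/N<0.01$,
\begin{equation}
\label{counts}
\big|\#\{v\text{ in layer }t:\lambda(v)=i\}-Nw_{t}(i)\big|\leq\frac{N}{50s^{2}}\quad\text{for all }t\text{ and }i.
\end{equation}

\emph{The case $b=0$.} Since $\pi^{0}_{t}(i,j)=0$ for $i\leq r<j$, no open edge goes from a label at most $r$ to a label greater than $r$ in the next layer. In the long case, this gives $\tau(G)=0$. In the short case, the vertices of layer $1$ with labels $r+1,\dots,s-1$ and those of layer $2$ with labels $2,\dots,r$ form a separator. Under \eqref{counts}, we get from \eqref{boundW} that
\begin{equation}
\label{tauUp}
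\tau(G)\leq\frac{(s-2)N}{s(1-\eta)}+\frac{N}{50s}\leq\frac{N}{s}(s-1.8).
\end{equation}

\emph{A lower bound for separators.} Give non-negative weights to the edges of $G$. Let $\phi^{+}(v)$ and $\phi^{-}(v)$ be the total weights from $v$ to the next and to the previous layer. Let $\phi(v)=\phi^{+}(v)$ on the set $G_{1}$ of vertices of $G$ in the first layer, and $\phi(v)=\phi^{-}(v)$ elsewhere. Given a separator $Z$, let $R$ be the set of vertices reached from $G_{1}$ by paths which move to the next layer at each step and avoid $Z$. Then $G_{1}\subset R\cup Z$, the set $R$ misses the last layer, and every edge from $R$ to the next layer ends in $R\cup Z$. Hence,
\begin{equation*}
\sum_{v\in R}\phi^{+}(v)\leq\sum_{v\in R\setminus G_{1}}\phi^{-}(v)+\sum_{v\in Z\setminus G_{1}}\phi^{-}(v).
\end{equation*}
Adding $\sum_{v\in Z\cap G_{1}}\phi^{+}(v)$ to both sides and rearranging, we obtain
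\begin{equation}
\label{flow}
|Z|\geq\sum_{v\in G_{1}}\phi^{+}(v)-\sum_{v}\big(\phi(v)-1\big)_{+}-\sum_{v\text{ in layers }2,\dots,h-1}\big(\phi^{-}(v)-\phi^{+}(v)\big)_{+}.
\end{equation}

\emph{The case $b=1$.} Call an open edge of $H$ \emph{rising} if it joins a label $i$ in layer $t$ to the label $i+1$ in layer $t+1$. Let $\omega=(1-\eta)^{h-1}/s$, so $\omega\leq w_{t}(i)$ for $t\leq h$, and give weight $2\omega/(Mp\delta)$ to each rising edge.

Condition on a vertex $v$ of layer $t<h$ having label $i<s$. Its number of rising edges to the next layer is binomial with parameters $d^{+}(v)$ and
\begin{equation*}
\nu=\frac{1}{2}\,w_{t+1}(i+1)\,p\,\kappa^{1}_{t}(i,i+1)=\frac{p\delta}{2w_{t}(i)}\geq\frac{\delta}{10},
\end{equation*}
and each has weight $\omega/(w_{t}(i)M\nu)\leq1/(M\nu)$. Since $M\nu\geq10^{8}s^{4}$ and $\sqrt{x}\leq1+|x-1|$, the expected distance from their total weight to $\omega/w_{t}(i)$ is at most
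\begin{equation*}
\frac{\sqrt{d^{+}(v)\nu}+\nu|d^{+}(v)-M|}{M\nu}\leq\frac{1}{10^{4}s^{2}}+\frac{2|d^{+}(v)-M|}{M}.
\end{equation*}
When $t>1$ and $i>1$, the same holds for the rising edges to the previous layer, with $d^{-}(v)$ in place of $d^{+}(v)$, the same $\nu$ and the same target $\omega/w_{t}(i)$. Let $\Delta$ be the sum of all these distances. By \eqref{degrees},
\begin{equation*}
\E\Delta\leq\frac{2sN}{10^{4}s^{2}}+\frac{8sN}{\sqrt{M}}\leq\frac{N}{1000s},
\end{equation*}
so $\Delta\leq N/(50s)$ except with probability $0.05$. Assume this and \eqref{counts}.

In the long case, retain the weights only on the rising edges which leave label $t$ in layer $t$, for $t<s$, and set $J=1$. In the short case, retain all weights and set $J=s-1$. The weighted edges belong to $G$, and $J$ is the number of labels at which they may start in the first layer. The targets are at most one and are equal in both directions, so each of the last two sums in \eqref{flow} is at most $\Delta$. Therefore,
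\begin{equation*}
\tau(G)\geq J\Big(\omega N-\frac{N}{50s^{2}}\Big)-3\Delta\geq J\omega N-\frac{0.08N}{s}.
\end{equation*}
In the long case, $\omega\geq7/(8s)$, and (a) follows. In the short case, $Js\omega\geq s-9/8$, so
\begin{equation}
\label{tauLow}
\tau(G)\geq\frac{N}{s}(s-1.3).
\end{equation}

It remains to control $e(G)$ in the short case. An edge of $H$ belongs to $G$ with probability $\frac{p}{2}\sum_{i\neq s,\,j\neq1}\pi^{b}_{1}(i,j)$. Bridging $r$ does not change this sum, because $1<r<r+1<s$, so the mean $\bar{e}$ of $e(G)$ does not depend on $b$. There are at most $mN$ edges, and the presence of each is independent of that of any edge disjoint from it, so the variance of $e(G)$ is at most $2m^{2}N$. Thus, $|e(G)-\bar{e}|\leq N/(50s)$ except with probability $5000m^{2}s^{2}/2^{m}<0.01$. By \eqref{tauUp} and \eqref{tauLow}, (b) holds with $\tau_{0}=\bar{e}+(s-1.78)N/s$.
\end{proof}

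\begin{proof}[Proof of Proposition \ref{propEncode}]
Let $G'$ be obtained from $G$ by replacing each edge by a path with three edges. Its vertices have positions $0,\dots,3(h-1)$, with layer $t$ at position $3(t-1)$.

Choose $l$ with $m<2^{l}\leq2m$, and distinct non-zero $z_{1},\dots,z_{m}\in\F^{l}$. Let $o_{0},\dots,o_{5}$ be the standard basis of $\F^{6}$, with indices read modulo $6$. Take $\Gamma=\F^{m}\times\F^{l}\times\F^{6}$, and call the last component the \emph{tag}. With $j=3(t-1)$, encode the vertex $(t,u)$ as $(u,0,o_{j})$, and the two inner vertices of the edge from $(t,u)$ to $(t+1,u+e_{i})$ as $(u,z_{i},o_{j+1})$ and $(u,z_{i},o_{j+2})$. Let $S$ contain $0$ and, for $i\in[m]$ and $0\leq j\leq5$, the elements
\begin{equation*}
\begin{cases}
(0,z_{i},o_{j}+o_{j+1}) & \text{if }j\equiv0\pmod 3,\\
(0,0,o_{j}+o_{j+1}) & \text{if }j\equiv1\pmod 3,\\
(e_{i},z_{i},o_{j}+o_{j+1}) & \text{if }j\equiv2\pmod 3.
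\end{cases}
\end{equation*}
In order for $S$ to span $\Gamma$, add the six elements $(0,0,o_{j})$, and the $m+l$ elements of a basis of $\F^{m}\times\F^{l}$ with tag $o_{0}$. These have tags of odd weight, so they are not differences of two codes. We have $|\Gamma|\leq128mN$ and $|S|\leq5m+l+9\leq7m$.

Consider two distinct vertices of $G'$ whose positions differ by at most three. Their codes are distinct, and the tags show that the difference of the codes can be in $S$ only if the positions are consecutive. In this event, the tag selects one of the three lines above, and the difference is in $S$ if, and only if, the vertices are adjacent in $G'$.

In the long case, let $V_{j}$ be the set of codes at position $j$, for $j\leq3(s-1)$. The tracks are the paths of $G'$ through all positions in order. In a set which meets all of them, an inner vertex of an edge may be replaced by an end of this edge, so the design has $\tau=\tau(G)$.

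In the short case, let $V_{0}$ be the set of codes at positions $0$ and $2$, and $V_{1}$ that at positions $1$ and $3$. The tracks are the edges of $G'$, so $\tau$ is the least size of a vertex cover of $G'$. A cover of $G$ extends to one of $G'$ with one inner vertex per edge. Conversely, a cover of $G'$ has an inner vertex of each edge and, if it has both, we may replace one by the end next to it. After these replacements, the chosen ends cover $G$. Thus, $\tau=\tau(G)+e(G)$.

In both cases, no two distinct elements of the last set differ by an element of $S$, so repeating this set until the length is $k$ does not change $\tau$. Finally, a pair $(t,v)$ corresponds to at most one vertex or edge of $H$, and $v\in V_{t}$ exactly when there is such a vertex or edge and it belongs to $G$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propForest}]
Let $\ell=10\Lambda$. An \emph{ear} of a set $W$ of vertices is a path of $H$ with at least two edges, whose ends are in $W$ and whose inner vertices are not. Starting from $W_{0}=\emptyset$, obtain $W_{i}$ from $W_{i-1}$ by adding the $i$-th named vertex, and then adding ears with at most $\ell$ edges, one at a time, until there is none.

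We claim that fewer than $2q$ ears are added in total, so that $|W_{i}|\leq2q\ell$ for all $i$. Otherwise, let $W$ be the set just after the $2q$-th ear. Then $|W|\leq q+2q(\ell-1)\leq2q\ell$. Each ear adds more edges than vertices, so $W$ spans at least $|W|+q\geq(1+\frac{1}{2\ell})|W|$ edges.

Take a minimal non-empty subgraph of $H[W]$ with at least $1+\frac{1}{2\ell}$ edges per vertex. It is connected, is not a cycle, and has no vertex of degree less than two. Nor does it have $2\ell$ consecutive vertices of degree two, since removing them would remove only $2\ell+1$ edges. It is therefore obtained from a multigraph of minimum degree at least three by replacing edges by paths with at most $2\ell$ edges. By breadth-first search, such a multigraph on at most $|W|$ vertices has a cycle with at most $2\log_{2}|W|+2$ edges. Thus, $H$ has a cycle of length at most
\begin{equation*}
4\ell\log_{2}(4q\ell)\leq40\Lambda\big(\Lambda+\log_{2}(40\Lambda)\big)\leq160\Lambda^{2}=\mathfrak{g},
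\end{equation*}
which contradicts Proposition \ref{propHost} and proves the claim.

At step $i$, reveal the marks in $W_{i}$, and which edges of $H[W_{i}]$ are live and which are open. This includes all that the explorer is told. Call \emph{new} the edges of $H[W_{i}]$ which are not in $H[W_{i-1}]$, and call the step \emph{bad} if there is a path of $\ell$ new live edges. The set $W_{i}$ is determined before anything about the new edges is revealed, so they are live independently with probability $1/2$. As $2\ell\leq\mathfrak{g}$, a path with $\ell$ edges is determined by its ends. Hence, some step is bad with probability at most
\begin{equation*}
q(2q\ell)^{2}2^{-\ell}\leq400\Lambda^{2}2^{-7\Lambda}<0.01.
\end{equation*}

Suppose that step $i$ is not bad. The new live edges form a forest, since cycles of $H$ have more than $\ell$ edges. No component of this forest has two vertices of $W_{i-1}$, for it would contain an ear of $W_{i-1}$, and these also have more than $\ell$ edges. We may thus list the vertices of $W_{i}\setminus W_{i-1}$ so that each has at most one live edge to $W_{i-1}$ and the vertices listed before it.

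The player runs the explorer, computes the sets $W_{i}$, and tosses the coins for live edges itself. It rejects at a bad step. At any other step, it creates the new vertices in the order above, each as a child of its earlier live neighbor, or as a root if there is none. By Definition \ref{defLaw}, the labels and open edges so obtained have the correct conditional law. The simulation is exact until a bad step, and creates at most $2q\ell=20q\Lambda$ vertices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLazy}]
Consider a parent with label $i$ and a new child. Let $w$ and $w'$ be the label laws of their respective layers. Let $\kappa(i,j)$ stand for $\kappa^{b}_{t}(i,j)$ if the child is in the next layer, and for $\kappa^{b}_{t}(j,i)$ if it is in the previous one, in which $t$ is the lower of the two layers. Since $\pi^{b}_{t}$ has marginals $w_{t}$ and $w_{t+1}$, we have $\sum_{j}w'(j)\kappa(i,j)=1$ for all $i$. We may therefore first declare the edge open with probability $p$, independently of everything else, and then draw the label of the child from $K(i,\cdot)$, in which
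\begin{equation*}
K(i,j)=\begin{cases}
w'(j)\kappa(i,j) & \text{if the edge is open},\\
w'(j)\big(1-p\kappa(i,j)\big)/(1-p) & \text{otherwise}.
\end{cases}
\end{equation*}
By \eqref{boundW} and \eqref{boundPi}, $K(i,i)\geq7/16$ in the first case, and $K(i,j)\geq7/(16s)$ for all $i,j$ in the second.

Let $I_{a}=\{a,\dots,s+1-a\}$ be the set of labels of depth at least $a$, with $I_{r+1}=\emptyset$. Fix $a\leq r-1$, and call $i$ \emph{admissible} if $K(i,I_{a})>0$, as is every $i\in I_{a}$. For admissible $i$, let $P_{i}$ be the law of $\langle j\rangle_{a}$ when $j$ is drawn from $K(i,\cdot)$ conditioned on $I_{a}$. It is a law on $\{a,s+1-a,\ast\}$, and we claim that:
\begin{enumerate}
\item[(i)] admissibility and the laws $P_{i}$ do not depend on $b$;
\item[(ii)] there is $j_{a}\in\{a,s+1-a\}$ with $P_{i}(j_{a})\geq\beta$ for all admissible $i$;
\item[(iii)] $P_{i}$ is the same for all $i\in I_{a+2}$, and the pointwise minimum of the $P_{i}$ over $i\in I_{a+1}$ has mass at least $1-\gamma$.
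\end{enumerate}

Property (i) holds because $b$ only affects how $K(i,\cdot)$ divides its mass between the labels $r$ and $r+1$, both of depth greater than $a$.

For (ii), either choice of $j_{a}$ works if the edge is not open. If it is open and the child is in the next layer, take $j_{a}=a$. For $i>a$, we have $K(i,a)\geq\eta w'(a)\geq7/(64s^{2})\geq\beta$, and for $i=a$ we have $K(a,a)\geq7/16$. For admissible $i<a$, the label of the child is at most $i+1\leq a$, so $P_{i}(a)=1$. If the child is in the previous layer, the same argument applies with the order reversed and $j_{a}=s+1-a$.

For (iii), let $\bar{K}$ be defined as $K$, with $\bar{\pi}_{t}$ in place of $\pi^{b}_{t}$. A label $j\notin I_{a+1}$ is either below all of $I_{a+1}$ or above all of it, so $\bar{K}(i,j)$ is the same for all $i\in I_{a+1}$. For such $i$ and $j$, we have $K(i,j)=\bar{K}(i,j)$ unless $(i,j)$ is $(a+1,a)$ or $(s-a,s+1-a)$, when the difference is at most $\delta/w(i)\leq8s\delta/7$ in absolute value. In particular, $K(i,I_{a})=\bar{K}(i,I_{a})$ has a common value over $i\in I_{a+1}$, which is at least $K(i,i)\geq7/(16s)$. Hence, $\bar{K}$ gives a single conditional law $\bar{P}$ for all $i\in I_{a+1}$. We have $P_{i}=\bar{P}$ for $i\in I_{a+2}$, and each of $P_{a+1}$ and $P_{s-a}$ is within $128s^{2}\delta/49\leq\gamma/2$ of $\bar{P}$ in total variation. This proves (iii).

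Let $R_{i}$ be the measure $P_{i}$ with mass $\beta$ removed from $j_{a}$. By (ii) and (iii), it is non-negative, and there is a measure $R_{\ast}$ of mass $1-\beta-\gamma$ with $R_{\ast}\leq R_{i}$ for all $i\in I_{a+1}$. With a coin as in \eqref{coins}, we obtain a sample of $P_{i}$ by taking
\begin{equation}
\label{rule}
\begin{cases}
\text{the value }j_{a} & \text{on \textsf{stop}},\\
\text{a sample of }R_{i}/(1-\beta) & \text{on \textsf{copy} or \textsf{deep}, if }i\notin I_{a+1},\\
\text{a sample of }R_{\ast}/(1-\beta-\gamma) & \text{on \textsf{copy}, if }i\in I_{a+1},\\
\text{a sample of }(R_{i}-R_{\ast})/\gamma & \text{on \textsf{deep}, if }i\in I_{a+1}.
\end{cases}
\end{equation}
This rule does not depend on $b$. It does not use $i$ on \textsf{stop}, uses only $\langle i\rangle_{a}$ on \textsf{copy}, and uses only $\langle i\rangle_{a+1}$ on \textsf{deep}.

We now realize the game as follows. The label of a root is drawn at once. For a child $v$, we apply \eqref{rule} for $a=1,\dots,r-1$, with independent coins $C(v,a)$ and independent auxiliary randomness, until a value other than $\ast$ appears, which is then $\lambda(v)$. If none appears, $\lambda(v)$ is drawn from $K(i,\cdot)$ conditioned on $I_{r}$. By induction on $a$, stage $a$ is reached with probability $K(i,I_{a})$, so it is reached only for admissible $i$, and $\lambda(v)$ has law $K(i,\cdot)$. Only the last draw depends on $b$.

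Compute the mark of each created vertex by calling $\mathit{Resolve}(v,1)$. The recursion ends, since each call lowers $a$ or passes to the parent, and it never uses a last draw. If we run the games for $b=0$ and $b=1$ with the same randomness, they coincide unless there is a failure. It is thus enough to bound the probability of failure.

For $a\leq r-1$, let $n_{a}\leq q'$ be the expected number of vertices $v$, other than roots, for which $\mathit{Resolve}(v,a)$ is called before the game ends or halts, and put $n_{r}=0$. Each coin is read at most once and, when read, is independent of all that happened before. Hence, the expected numbers of \textsf{copy} and \textsf{deep} outcomes read at depth $a$ are at most $(1-\beta)n_{a}$ and $\gamma n_{a}$. A call at depth $a$ comes from the player if $a=1$, from a \textsf{deep} outcome at depth $a-1$, from a \textsf{copy} outcome at depth $a$, or from the first call on the same vertex at depth $a+1\leq r-1$. Therefore,
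\begin{align*}
\beta n_{1}\leq q'+n_{2} & & \text{and} & & \beta n_{a}\leq\gamma n_{a-1}+n_{a+1}\quad\text{for }2\leq a\leq r-1.
\end{align*}
By \eqref{param} and \eqref{coins}, $2\gamma/\beta=\theta\leq\beta/2$. If $n_{a+1}\leq\theta n_{a}$, then $\beta n_{a}/2\leq\gamma n_{a-1}$, that is, $n_{a}\leq\theta n_{a-1}$. By descending induction from $n_{r}=0$, this holds for all $a\geq2$, and then $n_{1}\leq2q'/\beta$. A failure needs a \textsf{deep} outcome at depth $r-1$, so its probability is at most
\begin{equation*}
\gamma n_{r-1}\leq\frac{2\gamma}{\beta}\,\theta^{r-2}q'=q'\theta^{r-1}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmTest} and \ref{thmTolerant}]
Apply Proposition \ref{propLift} to the designs of Proposition \ref{propEncode}, with $\xi=1/(1536ms)$, and let $f=f_{\mathcal{V}(G)}$. By \eqref{param}, $m=O(\Lambda^{2}s^{16}\theta^{-2})$ and $A=O(km^{2}s)$, so there is an absolute constant $C\geq1$ with $A^{5}\leq(ks\Lambda/\theta)^{C}$. We claim that no tester with $q$ queries exists if the parameters can be chosen so that
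\begin{align}
\label{conditions}
(ks\Lambda/\theta)^{C}\leq T, & & 2q\leq2^{\Lambda}, & & 40q\Lambda\theta^{r-1}\leq0.05.
\end{align}

The first condition gives $n_{0}\leq n$, so $f$ may be regarded as a function on $\{0,1\}^{n}$ by Remark \ref{remPad}, and it also gives $\epsilon\leq A^{-5}\leq\xi\mu$. Note that $N/(3s|\Gamma|)\geq4\xi$. Put $\alpha=0$ in the long case, and $\alpha=\mu\tau_{0}/|\Gamma|+\xi\mu$ in the short case. Propositions \ref{propLift}, \ref{propGap} and \ref{propEncode} yield
\begin{align*}
\P_{0}\big(L_{k}(f)\leq\alpha\big)\geq0.9 & & \text{and} & & \P_{1}\big(L_{k}(f)\geq\alpha+2\xi\mu\big)\geq0.9.
\end{align*}
An $(\alpha,\alpha+\epsilon)$-tester therefore accepts with probability at least $0.6$ under $\P_{0}$, and at most $0.4$ under $\P_{1}$. If it makes $q$ queries, it yields an explorer which names at most $2q$ vertices. By Corollary \ref{corExplorer} and \eqref{conditions}, the two probabilities differ by at most $0.07$, a contradiction which proves the claim.

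In both theorems, the hypothesis implies $T\geq2^{1/c}$, so $T$ is as large as we need when $c$ is small.

For Theorem \ref{thmTest}, take the long case with
\begin{align*}
r=\lfloor k/6\rfloor, & & \theta=T^{-1/(2C)}, & & \Lambda=\lceil r\log_{2}(1/\theta)\rceil.
\end{align*}
Then $3(s-1)\leq k$, and $r-2\geq k/24$ since $k\geq24$. If $c$ is small, $k\leq T^{c}$ implies that $\Lambda\geq3$ and that $20s^{2}$, $ks\Lambda$ and $800\Lambda$ are at most $1/\theta$. Thus, the parameters are valid and \eqref{conditions} holds for every $q\leq\theta^{-(r-2)}$. As $\theta^{-(r-2)}\geq T^{k/(48C)}$, the theorem follows.

For Theorem \ref{thmTolerant}, take the short case with
\begin{align*}
r=\Lambda=\lfloor T^{1/(8C)}\rfloor & & \text{and} & & \theta=\frac{1}{20s^{2}}.
\end{align*}
If $c$ is small, then $r\geq3$, $r-1\geq T^{c}$ and $ks\Lambda/\theta=160kr^{4}\leq T^{1/C}$. For $q\leq2^{r-1}$, we have $40q\Lambda\theta^{r-1}\leq40r\cdot360^{-(r-1)}\leq0.05$, so \eqref{conditions} holds, which gives the bound for testers. An estimate of $L_{k}(f)$ within $\epsilon/3$ yields a tester by comparison with $\alpha+\epsilon/2$.
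\end{proof}

\begin{proof}[Proof of Corollary \ref{corUnate}]
Remark \ref{remPad} also applies to unate functions, so it is enough to show that, in the short case with $k=1$, the distance from $f=f_{\mathcal{V}(G)}$ to the unate functions on $\{0,1\}^{n_{0}}$ equals $L_{1}(f)$.

Let $g_{0}$ be the indicator of $|x|>n_{0}/2$. The sets $V_{0}$ and $V_{1}$ use two of the $64$ tags each, so \eqref{equi} and \eqref{errors} give
\begin{equation*}
L_{1}(f)\leq\P\big(f(X)\neq g_{0}(X)\big)\leq\frac{|\Gamma|}{16}\Big(\frac{\mu}{|\Gamma|}+2^{-B}\Big)\leq\frac{\mu}{8}.
\end{equation*}
For each variable, there are $2^{n_{0}}\mu/2$ disjoint pairs of points which differ only in this variable and on which $g_{0}$ increases. A unate function which is not monotone is non-increasing in some variable, so it is at distance at least $\mu/2$ from $g_{0}$, and at least $3\mu/8>L_{1}(f)$ from $f$. Hence, a closest unate function is monotone.
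\end{proof}

\end{document}
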